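# The price of an unknown depth map: Imaging surfaces with randomized beamforming

Claude

*Autonomous unpublished manuscript*

## Abstract

A broadband antenna array can image a surface, meaning a scene with one reflector per direction, from far fewer beams than it has elements. The existing theory of this trade-off assumes that the depth of every reflector is known. We ask how many beams are needed when it is not, and answer the question up to constant factors for square planar arrays. Suppose there are $M$ elements and $K$ equally spaced frequencies with fractional bandwidth $\beta$, and that the depths lie in an interval of $R$ wavelengths. Then the number of beams necessary and sufficient for stable imaging is of order $(M/J)\log(2+\min\{\beta R,J\})$, where $J=\min\{K,\lceil\beta\sqrt M\rceil\}$. In particular, no range limit is needed, and complete ignorance of the depths costs a factor of order $\log J$. Gaussian aperture codes attain this count for all surfaces at once, with no grid in range. The proof rests on a deviation inequality for repeated block diagonal sketches that loses no logarithmic factors.

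## 1 Introduction

Much of the cost of an active imaging array lies in reading out its elements. Srinivasa, Davenport and Romberg [1] showed that bandwidth can replace most of these read-outs when the scene is thin. Arrange the outputs of $M$ elements at $K$ frequencies in an $M\times K$ matrix $Y$. Their system records only

$$Z=\phi Y,\tag{1}$$

where the *aperture code* $\phi$ is an $l\times M$ matrix shared by all frequencies. Each row of $\phi$ is a *beam*.

The largest savings in [1] are for surfaces. The theorems there concern the row space of a fixed imaging operator, and for a surface that operator depends on the depth map. In depth sensing, however, the depth map is what we want to measure. One experiment in [1] treats it as unknown. With 160 beams, the relative error rises from $1.2\times10^{-3}$ to $3.1\times10^{-2}$, and no analysis is given. This suggests a question: *how many beams does it cost not to know the depth map?*

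Unknown depths add one real parameter per direction, so a parameter count suggests a constant factor. The range-limited theory suggests instead that the cost grows with the depth uncertainty until the savings are gone. We show that the answer lies in between. Let $\beta$ be the fractional bandwidth and $R\in[0,\infty]$ the depth uncertainty in wavelengths, and put

$$J=\min\{K,\lceil\beta\sqrt M\,\rceil\},\qquad Q=\min\{\beta R,J\},\qquad L=\frac MJ\log(2+Q).\tag{2}$$

A Gaussian code with $CL$ beams stably recovers every surface, including its depths (Theorem 3). No code does so with fewer than $cL$ beams (Theorem 4). The constants do not depend on $M$, $K$, $\beta$ or $R$.

As an example, one octave of bandwidth gives the following orders of growth.

| Depth information | $K\le\sqrt M/2$ | $K\ge\sqrt M$ |
|---|---|---|
| Exact | $M/K$ | $\sqrt M$ |
| Within $R\le J$ wavelengths | $(M/K)\log(2+R)$ | $\sqrt M\log(2+R)$ |
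| None | $(M/K)\log K$ | $\sqrt M\log M$ |

## 2 Related work

Besides [1], several papers study how bandwidth changes the number of spatial measurements an array needs. Zhou and Dai [2] give condition number bounds for sparse wideband linear arrays. Do et al. [3] count the RF chains that prevent beam squint. These results concern linear models, whereas surfaces of unknown depth form a continuous union of subspaces.

Boufounos [4] used the constraint of one reflector per direction for coherent depth sensing, within model-based compressed sensing [5]. His algorithm is the one used in the experiment of [1]. Our reconstruction method combines atomic norms [6] with projection onto a union of subspaces [7]. Our lower bound uses a packing argument of the kind familiar from sparse recovery [8].

The map (1) is a repeated block diagonal sketch. The closest uniform guarantee we know of is due to Eftekhari et al. [9], and is based on the chaos bound of Krahmer, Mendelson and Rauhut [10]. For $S$-sparse signals in an orthobasis it requires $l\gtrsim\mu S\log^2S\log^2(MK)$. Here $\mu$ is the largest squared operator norm of a basis element, viewed as an $M\times K$ matrix. A reflector at broadside has $\mu=1$, so a bound of this form is vacuous when $S\asymp M$. Even with broadside excluded and the depths on a grid, it carries four logarithms. The guarantees in [11] concern independent blocks and a fixed subspace. Intrinsic freeness [12] gives sharp estimates for a fixed subspace, but a union bound over depth maps would cost at least of order $M$ beams.

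Our Theorem 1 extends the matrix deviation inequality [13] from vectors to matrices. Its proof controls a maximizer through mutual information, an idea used by Russo and Zou [14], and relies on Talagrand's transportation inequality [15].

## 3 Broadband array imaging

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. Positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

### 3.1 Propagation model

We use the far-field model of [1], with lengths measured in units of the shortest wavelength. The array has $M=m^2$ elements, $m\ge12$, at half-wavelength spacing. They are indexed by $d\in\{0,\dots,m-1\}^2$. The frequencies are

$$\nu_k=1-\beta k/K,\qquad k=0,\dots,K-1,$$

with $K\ge2$ and $0<\beta\le1/2$. A direction is a point $\tau=(\sin\theta_1,\sin\theta_2)/2$ of $[-\frac12,\frac12)^2$. Define the unit vectors

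$$a(\xi)=m^{-1}\big(e^{-2\pi i\,d\cdot\xi}\big)_d\in\mathbb C^M,\qquad u_r=K^{-1/2}\big(e^{-2\pi i\nu_kr}\big)_k\in\mathbb C^K.$$

A unit reflector in direction $\tau$ at round-trip range $r$ produces the matrix $P_{\tau,r}$ whose $k$th column is $u_r(k)\,a(\nu_k\tau)$. The range resolution is $1/\beta$. Even the full array determines $r$ only modulo $K/\beta$ when the phase of the reflector is unknown.

### 3.2 Resolution cells

Partition $[-\frac12,\frac12)^2$ into half-open squares $\Omega_1,\dots,\Omega_M$ of side $1/m$, called *cells*. We need a standard form of the large sieve.

**Lemma 1.** *If no cell contains more than $q$ of the points $\xi_j\in[-\frac12,\frac12)^2$, counted with multiplicity, then $\|[a(\xi_j)]_j\|^2\le Cq$.*

*Proof.* Let $p(\xi)=v^*a(\xi)$. On an interval of length $1/m$, any smooth $g$ satisfies $\sup|g|^2\le2m\int(|g|^2+|g'/m|^2)$. Apply this in both variables, sum over the cells and use Parseval's identity:

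$$\sum_n\sup_{\Omega_n}|p|^2\le4m^2\sum_{s\in\{0,1\}^2}m^{-2|s|}\int|\partial^sp|^2\le C\|v\|^2 .$$

Hence $\sum_j|p(\xi_j)|^2\le Cq\|v\|^2$. ∎

If $\tau_n\in\Omega_n$ for each $n$, then no cell contains more than nine of the points $\nu_k\tau_n$. Therefore

$$\big\|[a(\nu_k\tau_n)]_n\big\|\le C\quad\text{for every }k.\tag{3}$$

## 4 Signal model and degrees of freedom

### 4.1 Surfaces of uncertain depth

For each cell $n$ we are given a closed interval $I_n$ of length $R$ that contains the depth. Thus $R=0$ means that the depth map is known, and $R=\infty$ means that $I_n=\mathbb R$.

For exact recovery we use a known set of directions that the full array can resolve. Fix $\alpha>0$. We assume that there are $N\ge\alpha M$ directions in distinct cells, numbered so that $\tau_n\in\Omega_n$, and that

$$\Big\|\sum_{n\le N}v_n\,a(\nu_k\tau_n)\Big\|^2\ge\alpha\|v\|^2\quad\text{for all }v\in\mathbb C^N\text{ and all }k.\tag{4}$$

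For example, the grid $(4/m)\mathbb Z^2\cap[-\frac13,\frac13]^2$ qualifies with $\alpha=1/144$. Indeed, an $m$-row Vandermonde matrix with $\delta$-separated nodes on $\mathbb R/\mathbb Z$ has smallest squared singular value at least $m-1/\delta-1$ [16]. Here $\delta\ge2/m$ in each coordinate, and we take a Kronecker product.

A *surface* is a vector $f=(f_1,\dots,f_N)\in(\mathbb C^K)^N$ with

$$f_n=x_nu_{r_n},\qquad x_n\in\mathbb C,\quad r_n\in I_n .$$

Let $\mathcal M$ be the set of surfaces. We assume neither sparsity of the reflectivities $x_n$ nor smoothness of the depths $r_n$.

For any $f\in(\mathbb C^K)^N$, the full array data form the matrix $\mathcal Af$ whose $k$th column is $\sum_nf_n(k)\,a(\nu_k\tau_n)$. By (3) and (4),

$$\alpha\|f\|^2\le\|\mathcal Af\|_F^2\le C\|f\|^2 .$$

We call a code $\phi\in\mathbb C^{l\times M}$ *$\kappa$-stable* if $\|\phi\|_F^2\le2M$ and

$$\|f-f'\|\le\kappa\,\|\phi\mathcal A(f-f')\|_F\quad\text{for all }f,f'\in\mathcal M.\tag{5}$$

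The first condition fixes the scale. Reading out every element has $\|\phi\|_F^2=M$ and is $\alpha^{-1/2}$-stable.

### 4.2 Degrees of freedom of a beam

The following heuristic explains (2). An echo takes time of order $m$ to cross the aperture, so it occupies about $\beta m$ range cells in the output of a beam. A beam therefore delivers about $J$ numbers about reflectors at nearby depths. There are about $M$ reflectivities to find, which gives $M/J$ beams.

If each reflector may occupy any of $Q$ range cells, the same outputs must also carry about $M\log Q$ bits of depth information. Spreading the reflectors over more than $J$ range cells adds nothing to this burden, since distant echoes no longer overlap.

## 5 Coded aperture reconstruction of surfaces

### 5.1 A norm adapted to surfaces

Let $D=\operatorname{diag}(k/K)$, and let $I_n^+$ be $I_n$ extended by $1/\beta$ at both ends. Let $\|\cdot\|_n$ be the norm on $\mathbb C^K$ whose unit ball is the closed convex hull of

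$$\{e^{i\theta}D^ju_r:\ \theta\in\mathbb R,\ j\in\{0,1\},\ r\in I_n^+\}.$$

Note that $\|g\|\le\|g\|_n$. Define $\|f\|_\circ=(\sum_n\|f_n\|_n^2)^{1/2}$. The vectors $Du_r$ allow us to compare reflectors at arbitrarily close depths.

**Lemma 2.** *Let $r,r'\in I_n$, let $\delta$ be the distance from $\beta(r-r')$ to $K\mathbb Z$, and let $g=xu_r+x'u_{r'}$. Then*

$$|x'|\min\{1,\delta\}\le C\|g\|\qquad\text{and}\qquad\|g\|_n\le C_0\|g\|$$

*for an absolute constant $C_0\ge1$. Consequently $\|f-f'\|_\circ\le C_0\|f-f'\|$ for all $f,f'\in\mathcal M$.*

*Proof.* Put $\tilde u_r=e^{2\pi ir}u_r$, which has period $K/\beta$ in $r$. After absorbing phases, $g=x\tilde u_r+x'\tilde u_{r'}$. For $\delta\le3/4$,

$$1-|\tilde u_r^*\tilde u_{r'}|^2=\frac2{K^2}\sum_{k,k'}\sin^2\frac{\pi\delta(k-k')}K\ge c\delta^2 .$$

For $3/4\le\delta\le K/2$ we have $|\tilde u_r^*\tilde u_{r'}|\le(K\sin(\pi\delta/K))^{-1}\le2/3$. Projecting $g$ onto the orthogonal complement of $\tilde u_r$ gives the first inequality.

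The derivative of $\tilde u_r$ with respect to $\beta r$ is $2\pi iD\tilde u_r$. We integrate it within $I_n^+$ when $\delta\le1$, and use the triangle inequality otherwise. This gives $\|\tilde u_{r'}-\tilde u_r\|_n\le2\pi\min\{1,\delta\}$. Now write

$$g=(x+x')\tilde u_r+x'(\tilde u_{r'}-\tilde u_r).$$

By the first inequality, the second term is at most $C\|g\|$ in both norms. Hence $|x+x'|\le C\|g\|$, and the second inequality follows. ∎

The first inequality also shows that $\|f-f'\|$ controls the depth errors, weighted by reflectivity and capped at one range cell.

### 5.2 Reconstruction method

Suppose $f\in\mathcal M$ and $\|Z-\phi\mathcal Af\|_F\le\eta$. Starting from $f^0=0$, repeat

$$\begin{aligned}g^t&\in\arg\min\{\|g\|_\circ:\ \|Z-\phi\mathcal A(f^t+g)\|_F\le\eta\},\\ f^{t+1}&\in\arg\min\{\|f'-(f^t+g^t)\|:\ f'\in\mathcal M\}.\end{aligned}\tag{6}$$

The first step is a convex program. The second is a separate matched filter in each direction: it selects the $r\in I_n$ that maximizes $|u_r^*(f_n^t+g_n^t)|$.

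## 6 Surface recovery from aperture coded measurements

A *Gaussian code* is a real $l\times M$ matrix with independent $\mathcal N(0,1/l)$ entries. The proofs of Theorems 1, 2 and 4 are given in the appendices.

### 6.1 Sketching with a repeated block: General case

Call a random matrix $X\in\mathbb R^{M\times T}$ *admissible* if

$$\mathbb E\,e^{\langle X,B\rangle}\le e^{\|B\|^2/2}\quad\text{for all }B\in\mathbb R^{M\times T}.$$

The norm on the right is the operator norm. For $\mathcal Y\subset\mathbb R^{M\times T}$, define

$$\omega(\mathcal Y)=\sup_{X\text{ admissible}}\mathbb E\sup_{Y\in\mathcal Y}|\langle X,Y\rangle| .$$

**Theorem 1.** *Let $T\le\min\{l,M\}$, let $\mathcal Y$ lie in the Frobenius unit ball of $\mathbb R^{M\times T}$, and let $\phi$ be a Gaussian code. Then*

$$\mathbb E\sup_{Y\in\mathcal Y}\Big|\|\phi Y\|_F^2-\|Y\|_F^2\Big|\le C(\gamma+\gamma^2),\qquad\gamma=\frac{\omega(\mathcal Y)+\sqrt T}{\sqrt l}.$$

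The bound of [10] involves a chaining functional of the whole set $\mathcal Y$ in operator norm, and the extra logarithms in [9] come from estimating it. In contrast, $\omega$ is the supremum of a linear process. It does not change under convex hulls, and we can estimate it one reflector at a time. The price is the term $\sqrt T$, which a planar array can afford.

### 6.2 Sketching with a repeated block: Surfaces

The *atoms* of cell $n$ are the matrices $e^{i\theta}P_{\tau,r}D^j$ with $\tau\in\Omega_n$, $r\in I_n^+$ and $j\in\{0,1\}$. Let $\mathcal B$ be the closed convex hull of all sums $\sum_{n\le M}t_nB_n$, where $B_n$ is an atom of cell $n$ and $t\in\mathbb R^M$ has $\|t\|\le1$. Taking convex hulls commutes with Minkowski addition, so

$$\|f\|_\circ\le1\quad\Longrightarrow\quad\mathcal Af\in\mathcal B.\tag{7}$$

**Theorem 2.** *Let $0<\varepsilon<1$, and let $\phi$ be a Gaussian code with $l\ge C\varepsilon^{-2}L$. With probability at least $1-e^{-c\varepsilon^2l}$,*

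$$\Big|\|\phi Y\|_F^2-\|Y\|_F^2\Big|\le\varepsilon\quad\text{for all }Y\in\mathcal B .$$

The recovery guarantee follows. In the next two theorems, $c$ and $C$ depend only on $\alpha$.

**Theorem 3.** *Let $\phi$ be a Gaussian code with $l\ge CL$. With probability at least $1-2e^{-cl}$, the code is $2\alpha^{-1/2}$-stable. On the same event, for every $f\in\mathcal M$ and every $Z$ with $\|Z-\phi\mathcal Af\|_F\le\eta$, the iterates (6) satisfy*

$$\|f^t-f\|\le2^{-t}\|f\|+8\eta/\sqrt\alpha .$$

*Proof.* Apply Theorem 2 with $\varepsilon=\alpha/(64C_0^2)$. By (4), (7) and homogeneity, every $v\in(\mathbb C^K)^N$ satisfies

$$\alpha\|v\|^2\le\|\phi\mathcal Av\|_F^2+\frac{\alpha}{64C_0^2}\|v\|_\circ^2.\tag{8}$$

Lemma 2 now gives (5) with $\kappa=2\alpha^{-1/2}$. By a chi-square tail bound, $\|\phi\|_F^2\le2M$ except with probability $e^{-cl}$.

Next put $h=f-f^t$. It is feasible in the first step of (6), so $\|g^t\|_\circ\le\|h\|_\circ\le C_0\|h\|$. Thus $v=f^t+g^t-f$ satisfies $\|v\|_\circ\le2C_0\|h\|$ and $\|\phi\mathcal Av\|_F\le2\eta$. By (8), $\|v\|\le2\eta/\sqrt\alpha+\|h\|/4$.

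Since $f^{t+1}$ is at least as close to $f^t+g^t$ as $f$ is,

$$\|f^{t+1}-f\|\le2\|v\|\le\tfrac12\|f^t-f\|+4\eta/\sqrt\alpha .$$

The result follows by induction. ∎

Without noise, the iterates converge to the true surface. The depth of every nonzero reflector is then recovered exactly, up to the ambiguity modulo $K/\beta$ that the full array shares.

### 6.3 A lower bound for every code

Theorem 3 allows arbitrary intervals $I_n$. It is sharp when they coincide, which is the range-limited model of [1].

**Theorem 4.** *Suppose that all the intervals $I_n$ are equal, and let $\kappa\ge2$. Every $\kappa$-stable code $\phi\in\mathbb C^{l\times M}$ satisfies*

$$l\ge c\,\frac{M\log(2+Q)}{(J+\log\kappa)\log\kappa}.$$

For each fixed $\kappa\ge2\alpha^{-1/2}$, the least number of beams in a $\kappa$-stable code is therefore of order $L$. Designing the code can improve on a random one only by a constant factor.

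The theorem also describes what happens below this count. If $R=\infty$ and only $O(M/J)$ beams are used, then $\kappa$ is at least a positive power of $J$.

## 7 Extensions to other scenes and noise models

### 7.1 Imaging without an angular grid

Theorem 2 does not use (4). Consider any finite set of reflectors, in arbitrary directions and with depths in the intervals $I_n$ of their cells. Let $s_n$ be the sum of the moduli of the reflectivities in cell $n$. The array data $Y$ then lie in $\|s\|\mathcal B$.

Let $Y'$ come from another such scene with $\|s'\|\le\|s\|$ and $\phi Y'=\phi Y$. Since $\mathcal B$ is symmetric and convex, Theorem 2 gives

$$\|Y-Y'\|_F\le2\sqrt\varepsilon\,\|s\|.$$

The beams therefore approximately determine the full array data, with no grid or separation assumption.

### 7.2 Imaging with noise at the elements

In [1], noise enters before the beams are formed, so that $Z=\phi(\mathcal Af+e)$. Theorem 3 applies with any $\eta\ge\|\phi e\|_F$. If $e$ is independent of the code, then $\mathbb E\|\phi e\|_F^2=\mathbb E\|e\|_F^2$.

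## 8 Conclusion

For a surface seen by a planar array, trading beams for bandwidth requires neither a depth map nor a range limit. Depth uncertainty enters the optimal beam count only through a logarithm, and stops mattering once it exceeds $J$ range cells.

We have not optimized the constants, so the results give orders of growth rather than predictions for a particular array. Wideband linear arrays remain open: there $J$ can be of order $M$, and the term $\sqrt T$ in Theorem 1 is too large.

## Appendix A. Proof of Theorem 1

We use the following standard facts [17].

- **Sudakov–Fernique inequality.** If one centered Gaussian process has smaller $L^2$ increments than another, then it has a smaller expected supremum.
- **Gaussian concentration.** A $\lambda$-Lipschitz function of a standard Gaussian vector is subgaussian about its mean, with variance proxy $C\lambda^2$.
- **Matrix norms.** A standard Gaussian $p\times q$ matrix has expected norm at most $\sqrt p+\sqrt q$. A $T\times T$ matrix $\Xi$ with independent rows uniform in the unit ball has $\mathbb E\|\Xi\|^2\le C$.

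We also use Talagrand's inequality [15] in the following form. Let $\mu$ be a law on $\mathbb R^M$ with finite relative entropy $\mathrm{KL}(\mu)$ with respect to the standard Gaussian. Let $\Psi$ be the Knothe–Rosenblatt map, which is built from the successive conditional distribution functions of $\mu$ and carries $\mu$ to the standard Gaussian. Then

$$\int\|x-\Psi(x)\|^2\,d\mu\le2\,\mathrm{KL}(\mu).\tag{9}$$

This is the one-dimensional inequality applied to each coordinate and summed by the chain rule.

By monotone convergence, we may assume that $\mathcal Y$ is finite. Call a $T\times T$ matrix *sorted* if it equals $\Sigma O$, where $O$ is orthogonal and $\Sigma$ is diagonal with nonnegative, nonincreasing entries. Let $\mathcal S$ be the set of sorted matrices of Frobenius norm at most one. With $H$ a standard Gaussian $T\times M$ matrix, put

$$\Lambda=\mathbb E\sup_{Y\in\mathcal Y,\ S\in\mathcal S}\langle H,SY^\top\rangle .$$

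The theorem follows by combining the next two lemmas and dividing by $l$. The first reduces a code with $l$ rows to one with $T$ rows.

**Lemma 3.** *Let $G$ be a standard Gaussian $l\times M$ matrix and let $\Lambda'=\Lambda+\sqrt T$. Then*

$$\Delta:=\mathbb E\sup_{Y\in\mathcal Y}\big|\|GY\|_F^2-l\|Y\|_F^2\big|\le C(\sqrt l\,\Lambda'+\Lambda'^2).$$

*Proof.* Let $G'$ be an independent copy of $G$. The matrices $(G\pm G')/\sqrt2$ are also independent and standard Gaussian. By Jensen's inequality,

$$\Delta\le\mathbb E\sup_Y\big|\|GY\|_F^2-\|G'Y\|_F^2\big|=2\,\mathbb E\sup_{Y,\pm}\langle G',\pm GYY^\top\rangle .$$

Condition on $G$ and let $\rho=\max_Y\|GY\|_F$. The singular value decomposition gives

$$Y=US,\qquad\pm GY=VS'.$$

Here $U$ and $V$ have $T$ orthonormal columns, $S\in\mathcal S$ and $S'\in\rho\mathcal S$. We choose $U$ and $S$ to depend only on $Y$.

With $E=S'S^\top$ we have $\pm GYY^\top=VEU^\top$. For any two indices $(Y,\pm)$,

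$$V_1E_1U_1^\top-V_2E_2U_2^\top=V_1(E_1U_1^\top-E_2U_2^\top)+(V_1E_1-V_2E_2)U_2^\top-V_1(E_1-E_2)U_2^\top .$$

So the squared Frobenius increment of $VEU^\top$ is at most three times the sum of the squared increments of

$$EU^\top=S'Y^\top,\qquad VE=\pm GYS^\top,\qquad E=S'S^\top .$$

Let $H,\Gamma,\Gamma_0$ be independent standard Gaussian matrices of sizes $T\times M$, $l\times T$ and $T\times T$, independent of $G$. Conditionally on $G$, the Sudakov–Fernique inequality gives

$$\mathbb E\sup\langle G',VEU^\top\rangle\le\sqrt3\Big(\mathbb E\sup\langle H,S'Y^\top\rangle+\mathbb E\sup\langle\Gamma,\pm GYS^\top\rangle+\mathbb E\sup\langle\Gamma_0,S'S^\top\rangle\Big).$$

The first term is at most $\rho\Lambda$. The third is at most $2\rho\sqrt T$, because $S'S^\top$ has nuclear norm at most $\rho$.

For the second term, we fix $\Gamma$ and average over $G$. We have $\langle\Gamma,\pm GYS^\top\rangle=\langle G,\Gamma(\pm S)Y^\top\rangle$, and $\pm S\in\mathcal S$. A second use of Sudakov–Fernique bounds this average by $\|\Gamma\|\Lambda$. Also $\mathbb E\|\Gamma\|\le2\sqrt l$.

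Finally, $\mathbb E\rho\le\sqrt{l+\Delta}$. Altogether $\Delta\le C\Lambda'\sqrt{l+\Delta}$, which implies the claim. ∎

**Lemma 4.** $\Lambda\le C(\omega(\mathcal Y)+\sqrt T)$.

*Proof.* **Fixing the singular values.** Round the squared singular values of $S\in\mathcal S$ up to multiples of $1/T$. This writes $S=\Sigma W$, where

$$\|W\|\le1,\qquad\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_T\ge0),\qquad\sum_t\sigma_t^2\le2 .$$

At most $\binom{3T}T\le8^T$ matrices $\Sigma$ occur. For each of them,

$$F_\Sigma(H)=\sup_{Y\in\mathcal Y,\ \|W\|\le1}\langle H,\Sigma WY^\top\rangle$$

is $\sqrt2$-Lipschitz. Gaussian concentration and a union bound give $\Lambda\le\max_\Sigma\mathbb EF_\Sigma+C\sqrt T$.

Fix $\Sigma$. By monotone convergence we may restrict $W$ to a finite set. Let $(Y,W)$ be a maximizer, chosen as a function of $H$.

**Blurring the maximizer.** Let $\widetilde W=W+\Xi$, where the rows of $\Xi$ are uniform in the unit ball of $\mathbb R^T$, independent of each other and of $H$. Write $h_t$ and $w_t$ for the rows of $H$ and $\widetilde W$, as column vectors. Then $\|w_t\|\le2$ and $\mathbb E\|\widetilde W\|^2\le C$. Since $\mathbb E[\widetilde W\mid H]=W$,

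$$\mathbb EF_\Sigma=\mathbb E\Big\langle\sum_t\sigma_th_tw_t^\top,\ Y\Big\rangle.\tag{10}$$

Given $H$, the law of $(w_1,\dots,w_s)$ has relative entropy $sT\log2$ with respect to a fixed law, namely the product of uniform laws on the ball of radius 2. Hence the mutual information satisfies $\mathcal I(H;w_{\le s})\le sT\log2$.

Put $\iota_t=\mathcal I(h_t;w_{\le t}\mid h_{<t})$. By the chain rule,

$$\sum_{t\le s}\iota_t\le\sum_{t\le s}\mathcal I(h_t;w_{\le s}\mid h_{<t})=\mathcal I(h_{\le s};w_{\le s})\le sT\log2 .$$

The $\sigma_t$ are nonincreasing, so summation by parts gives

$$\sum_t\sigma_t^2\iota_t\le2T\log2.\tag{11}$$

**Restoring Gaussianity.** Let $\mathcal F_t$ be the $\sigma$-field generated by $h_{<t}$ and $w_{\le t}$. Since $h_t$ is independent of $h_{<t}$, the number $\iota_t$ is the expected relative entropy of the law of $h_t$ given $\mathcal F_t$, with respect to the standard Gaussian.

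Let $g_t$ be the image of $h_t$ under the Knothe–Rosenblatt map of this conditional law. Then $g_t$ is a function of $(h_{\le t},w_{\le t})$ and is standard Gaussian given $\mathcal F_t$. By (9), $\mathbb E\|h_t-g_t\|^2\le2\iota_t$.

Put $X=\sum_t\sigma_tg_tw_t^\top$. For any fixed $B$,

$$\mathbb E\big[e^{\sigma_tg_t^\top Bw_t}\mid\mathcal F_t\big]=e^{\sigma_t^2\|Bw_t\|^2/2}\le e^{2\sigma_t^2\|B\|^2}.$$

The earlier terms of $X$ are $\mathcal F_t$-measurable, so iterating gives $\mathbb Ee^{\langle X,B\rangle}\le e^{4\|B\|^2}$. Thus $X/\sqrt8$ is admissible, and $\mathbb E\langle X,Y\rangle\le\sqrt8\,\omega(\mathcal Y)$.

By Cauchy–Schwarz and (11), the rest of (10) is at most

$$\mathbb E\Big\|\sum_t\sigma_t(h_t-g_t)w_t^\top\Big\|_F\le\big(\mathbb E\|\widetilde W\|^2\big)^{1/2}\Big(2\sum_t\sigma_t^2\iota_t\Big)^{1/2}\le C\sqrt T .$$

This proves the lemma. ∎

## Appendix B. Proof of Theorem 2

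The number of frequencies may be far larger than $l$, so we cannot apply Theorem 1 with $T=K$. We first split the frequencies into interleaved combs.

**Combs.** Let $q=\lfloor K/J\rfloor$, so that $K/(2J)\le q\le K/J$. A *comb* $\mathcal K$ is a residue class modulo $q$ in $\{0,\dots,K-1\}$. Its size $T$ satisfies $J\le T\le2J$, and its frequencies have spacing $h=\beta q/K\ge\beta/(2J)$.

Let $Y^{\mathcal K}$ consist of the columns of $Y$ in $\mathcal K$, multiplied by $\sqrt{K/T}$. Then $\|\phi Y\|_F^2-\|Y\|_F^2$ is a convex combination, with weights $T/K$, of the same expression for the matrices $Y^{\mathcal K}$. It therefore suffices to bound the expected deviation on each comb. By (3), every column of every $Y\in\mathcal B$ has norm at most $C/\sqrt K$. Hence $\|Y\|_F\le C$ and $\|Y^{\mathcal K}\|_F\le C$.

We identify a complex matrix $B$ with the real matrix $[\operatorname{Re}B,\ \operatorname{Im}B]$. This preserves $\|B\|_F$ and $\|\phi B\|_F$. It does not increase the operator norm, since the product of the real matrix with its transpose is $\operatorname{Re}(BB^*)$. The number of real columns is $2T\le4J$. Since $J\le m$, this is at most $M$ and at most $4M/J\le CL$.

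**Norms of atoms.** A cell contains at most $1+1/(mh\|\tau\|_\infty)$ of the points $\nu_k\tau$, $k\in\mathcal K$. By Lemma 1,

$$\|P_{\tau,r}^{\mathcal K}\|^2\le C\Big(\frac1J+\frac1{\beta m\|\tau\|_\infty}\Big).$$

We also have $\|P_{\tau,r}^{\mathcal K}\|\le1$, and $J\le2\beta m$ unless $J=1$. Hence every atom $B$ of cell $n$ satisfies $\|B^{\mathcal K}\|\le Cb_n$, where

$$b_n^2=\sup_{\tau\in\Omega_n}\min\Big\{1,\frac1{J\|\tau\|_\infty}\Big\}.$$

There are $O(s+1)$ cells whose $\ell_\infty$ distance from the origin lies in $[s/m,(s+1)/m)$. Therefore

$$\sum_nb_n^2\le C+C\sum_{s=1}^ms\cdot\frac m{Js}\le\frac{CM}J.\tag{12}$$

**The supremum over one cell.** Write the atoms of cell $n$, restricted to the comb, as

$$e^{i\theta}e^{2\pi ir}(P_{\tau,r}D^j)^{\mathcal K}.$$

Shifting $r$ by $1/h$ multiplies this matrix by a unimodular scalar, which $\theta$ absorbs. We may therefore restrict $\beta r$ to an interval of length at most $\min\{\beta R+2,2J\}\le2Q+2$.

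The parameters $(\theta,m\tau,\beta r)$ now range over a box with sides $2\pi$, $1$, $1$ and at most $2Q+2$. Differentiating in any one of them multiplies the atom on the left and right by bounded diagonal matrices. So for each $j$ the atom is a $Cb_n$-Lipschitz function of the parameters, in operator norm. For $0<\delta\le1$, the atoms and the zero matrix can thus be covered by $C(2+Q)\delta^{-4}$ balls of radius $\delta b_n$.

Let $X$ be admissible, and let $\zeta_n$ be the supremum of $|\langle X,B^{\mathcal K}\rangle|$ over the atoms of cell $n$. This process has subgaussian increments in operator norm. The tail form of Dudley's inequality [17] bounds the $L^2$ norm of its supremum by a constant times the entropy integral. Hence

$$(\mathbb E\zeta_n^2)^{1/2}\le Cb_n\int_0^1\sqrt{\log\big(C(2+Q)\delta^{-4}\big)}\,d\delta\le Cb_n\sqrt{\log(2+Q)} .$$

**Summing over cells.** By Cauchy–Schwarz and convexity,

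$$\sup_{Y\in\mathcal B}|\langle X,Y^{\mathcal K}\rangle|\le\Big(\sum_n\zeta_n^2\Big)^{1/2}.$$

Together with (12), this gives $\omega(\{Y^{\mathcal K}:Y\in\mathcal B\})\le C\sqrt L$.

Let $\Theta=\sup_{Y\in\mathcal B}|\|\phi Y\|_F^2-\|Y\|_F^2|$. We apply Theorem 1 on each comb, after scaling by a constant, and average. For $l\ge CL$ we obtain

$$\mathbb E\Theta\le C\sqrt{L/l}.$$

**The probability bound.** Put

$$F=\sup_{Y\in\mathcal B}\Big|\sqrt{1+\|\phi Y\|_F^2}-\sqrt{1+\|Y\|_F^2}\Big| .$$

Then $F\le\Theta\le F(F+C)$. Choose an absolute constant $c_1$ such that $F\le2c_1\varepsilon$ implies $\Theta\le\varepsilon$. For $l\ge C\varepsilon^{-2}L$ we have $\mathbb EF\le c_1\varepsilon$. Moreover, $F$ is a $C/\sqrt l$-Lipschitz function of the standard Gaussian matrix $\sqrt l\,\phi$. Gaussian concentration gives $\Pr(F>2c_1\varepsilon)\le e^{-c\varepsilon^2l}$. ∎

## Appendix C. Proof of Theorem 4

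Constants here may depend on $\alpha$. We construct many well-separated surfaces whose beam outputs lie near a bounded subset of a low-dimensional space.

**A family of surfaces.** Translating all depths multiplies $f_n(k)$ and the $k$th column of $\phi\mathcal Af$ by the same unimodular factor. We may therefore assume that the common interval contains $[0,Q/\beta]$. Let $b=\max\{1,\lfloor Q\rfloor\}$, and consider the $(2b)^N$ surfaces with

$$x_n\in\{-1,1\},\qquad\beta r_n\in\{0,1,\dots,b-1\}.$$

Since $b\le K$, the vectors $u_r$ at these depths are orthonormal. Two of these surfaces that differ in at least $N/8$ directions thus have $\|f-f'\|\ge\sqrt N/2$. By (5),

$$\|\phi\mathcal A(f-f')\|_F\ge\frac{\sqrt N}{2\kappa}.\tag{13}$$

Draw $f$ uniformly from the family. For any $M\times N$ matrix $B$ that depends only on the depths, averaging over the signs gives

$$\mathbb E_x\|\phi Bx\|^2=\|\phi B\|_F^2\le2M\|B\|^2.\tag{14}$$

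In particular, (3) gives $\mathbb E\|\phi\mathcal Af\|_F^2\le CM$.

**Low-dimensional approximation.** We claim that there are an integer $p\le C(J+\log\kappa)$ and matrices $Z_f$, all in one complex subspace of dimension at most $lp$, such that

$$\big(\mathbb E\|\phi\mathcal Af-Z_f\|_F^2\big)^{1/2}\le\frac{\sqrt N}{16\kappa}.\tag{15}$$

If $J=K$, take $p=K$ and $Z_f=\phi\mathcal Af$.

Otherwise $J\ge\beta m$. Put $s_{dn}=r_n+d\cdot\tau_n$ and $B_j(d,n)=m^{-1}e^{-2\pi is_{dn}}(\beta s_{dn})^j$. The $k$th column of $\mathcal Af$ is

$$K^{-1/2}\sum_{j\ge0}\frac{(2\pi ik/K)^j}{j!}B_jx .$$

By (3), $\|B_0\|\le C$. Moreover,

$$B_{j+1}=B_j\operatorname{diag}(\beta r_n)+\sum_{t=1}^2\operatorname{diag}(\beta d_t)\,B_j\operatorname{diag}(\tau_{n,t}).$$

Since $\beta r_n\le J$, $\beta d_t\le J$ and $|\tau_{n,t}|\le1/2$, it follows that $\|B_j\|\le C(2J)^j$.

Obtain $Z_f$ by keeping the terms with $j<p$ and applying $\phi$. Each row of $Z_f$ is a polynomial in $k$ of degree less than $p$, which gives the dimension bound. For $p\ge8\pi eJ$, (14) and Minkowski's inequality bound the left side of (15) by

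$$C\sqrt M\sum_{j\ge p}\frac{(4\pi J)^j}{j!}\le C\sqrt M\,2^{-p}.$$

Since $N\ge\alpha M$, the claim follows.

**Packing.** By Markov's inequality, at least half of the surfaces in the family satisfy both

$$\|\phi\mathcal Af\|_F\le C\sqrt M\qquad\text{and}\qquad\|\phi\mathcal Af-Z_f\|_F\le\frac{\sqrt N}{8\kappa}.$$

The binary entropy of $1/8$ is less than $0.55$. So the number of surfaces that differ from a given one in at most $N/8$ directions is at most

$$2^{0.55N}(2b)^{N/8}\le(2b)^{3N/4}.$$

Choosing greedily from the good half, we obtain at least $\frac12(2b)^{N/4}$ surfaces, any two of which satisfy (13).

Their matrices $Z_f$ are $\sqrt N/(4\kappa)$-separated. They lie in a ball of radius $C\sqrt M$ in a real space of dimension at most $2lp$. Comparing volumes gives

$$\tfrac12(2b)^{N/4}\le(C\kappa)^{2lp}.$$

Hence $N\log(2b)\le Clp\log\kappa$. The theorem follows from $N\ge\alpha M$, $p\le C(J+\log\kappa)$ and $\log(2b)\ge\frac12\log(2+Q)$. ∎
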